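\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\title[Sequence Lengths for Large Mixtures]{Sequence Length Requirements of Large Separated Phylogenetic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{abstract}
Rhodes and Sullivant proved that an $n$-leaf tree is generically identifiable from a mixture of $r$ general Markov processes on it, for $r$ up to an exponential in $n$. We ask how far this extends to finite sequences. We consider $\kappa$-state mixtures whose parameters are bounded away from degeneracy, and in which sites from the same component agree at more taxa, on average, than sites from different components, both by a sufficiently small fixed margin. For trees of bounded depth, large $n$, and $r\le e^{cn}$, the worst-case number of sites needed to recover the tree has order $\log n+r^{1-1/m}(\log n)^{1/m}$. Here $m=\kappa+1$ if the Markov matrices have positive determinants, and $m=2\kappa$ if the signs are unrestricted. For DNA the exponents of $r$ are $4/5$ and $7/8$. For arbitrary binary trees our bounds agree up to a factor polynomial in $n$. The lower bound persists for generic parameters.
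\end{abstract}

\maketitle

\section{Introduction}

An identifiability theorem says that a parameter can be recovered from an exact probability distribution. Data supply only a finite sample from that distribution, so it is natural to ask how much of such a theorem survives when the sample size is limited.

For unmixed phylogenetic models the answer is well known. If the parameters are bounded away from degeneracy, an $n$-leaf tree can be recovered from sequences of length polynomial in $n$, and of length $O(\log n)$ when the tree has bounded depth \cite{ESSW}.

For mixture models, identifiability is much better understood than sequence length. Special mixtures on one tree can mimic distributions on another \cite{ARS,MS,SV}. Nonetheless, Rhodes and Sullivant \cite{RS} proved that the tree and numerical parameters of an $r$-component identical tree mixture of the $\kappa$-state general Markov model are generically identifiable if $r<\kappa^{\lceil n/4\rceil-1}$. Their approach has been extended to profile mixtures \cite{YAR} and to equivariant models \cite{KS}. A general theorem of Blomenhofer and Casarotti \cite{BC} implies that the general Markov mixture has the expected dimension for $r$ almost as large as a parameter count allows. These results suggest that adding taxa makes room for exponentially many components, but none of them bounds the number of sites required. Mossel and Roch did obtain polynomial sequence lengths, for a fixed number of components on sufficiently different trees \cite{MR1} and for rates-across-sites models \cite{MR2}. We know of no earlier matching bounds on how the sequence length for a mixture must grow with $r$.

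Our goal is to find such bounds. We call a mixture \emph{$\eps$-regular} if its root probabilities, transition probabilities and absolute determinants are all at least $\eps$. We call it \emph{$\eps$-separated} if the expected proportion of taxa at which two sites agree is larger, by at least $\eps$, for sites from one component than for sites from two different components. The \emph{depth} of a tree measures how far one must travel from an internal node, in any given direction, to reach a leaf. Precise definitions are in Section \ref{sec:prelim}.

\begin{thm}\label{thm:intro}
Fix $\kappa\ge2$ and a sufficiently small $\eps>0$. Let $m=\kappa+1$ if all Markov matrices are required to have positive determinant, and $m=2\kappa$ if not. There are $c,C>0$ such that the following holds for all large $n$, all $1\le r\le e^{cn}$, and all $h\ge2$.

Let $k$ be the least number of sites from which some method recovers the tree, with probability at least $2/3$, for every $\eps$-regular, $\eps$-separated identical tree mixture with at most $r$ components on an $n$-leaf binary tree of depth at most $h$. Then
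$$
c\,\Lambda\le k\le C^h\Lambda,\qquad\text{where }\ \Lambda=\log n+r^{1-1/m}(\log n)^{1/m}.
$$
\end{thm}

For bounded depth this determines $k$ up to a constant factor. Every binary tree has depth at most $1+\log_2n$, so in general the bounds differ by at most a polynomial in $n$. Determinants are positive for all continuous-time substitution processes, and for DNA this gives growth like $r^{4/5}$. Allowing both signs raises this to $r^{7/8}$.

The lower bound limits any quantitative strengthening of \cite{RS}. Sequences of polynomial length can guarantee recovery of the tree for only polynomially many components, and this remains so if a set of parameters of measure zero is discarded. The upper bound shows that the lower bound cannot be improved for bounded depth. It also shows that the tree can be found when most components contribute no site at all to the data.

The proof has an algebraic part and a probabilistic part. In Section \ref{sec:moments} we show that $m$ sites from a common component always carry a signal favoring the correct quartet, while $m-1$ such sites may carry none. In Section \ref{sec:main} we combine this with the birthday problem: about $r^{1-1/m}$ sites must be drawn before $m$ of them share a component. Pairing moment matching with collision counts is a standard route to lower bounds in distribution testing \cite{RRSS,Valiant}. The use of concentration on large trees to sort sites by component is due to Mossel and Roch \cite{MR1,MR2}.

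Section \ref{sec:hyp} examines the hypotheses. Components drawn at random, with independent variation along the tree, are separated with high probability in the range of Theorem \ref{thm:intro}. If one internal edge is short enough, such a random mixture cannot be told from a random mixture on a neighboring tree with $o(r^{\kappa/(\kappa+1)})$ sites. Finally, the constant $c$ must depend on $\eps$. For each $\rho>0$, small enough $\eps$, and large $n$, we construct $\eps$-regular, $\eps$-separated mixtures on two different trees that have at most $e^{\rho n}$ components and the same distribution.

Separation is a real restriction on the upper bound. It requires state frequencies to differ among components, and so excludes mixtures that vary only the rate of one stationary process. The lower bound, of course, holds for any larger class of mixtures as well.

\section{Preliminaries}\label{sec:prelim}

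\subsection{Mixture models}

Trees are unrooted and binary, with leaf set $[n]$, unless stated otherwise. To parametrize the general Markov model on $T$, choose an internal node as root. A parameter point $s$ consists of a distribution on $[\kappa]$ at the root, and a row-stochastic matrix $M_e$ on each edge, directed away from the root. We write $\psi_T(s)$ for the resulting distribution of states at the leaves.

An identical tree mixture with components $s_1,\dots,s_r$ and weights $\pi_1,\dots,\pi_r$ has distribution $\sum_i\pi_i\psi_T(s_i)$. The weights are arbitrary probabilities. An \emph{alignment} consists of independent draws from this distribution, called \emph{sites}. The unobserved index of the component that produced a site is its \emph{label}.

\begin{defn}
A parameter point is \emph{$\eps$-regular} if all entries of its root distribution and Markov matrices are at least $\eps$, and $|\det M_e|\ge\eps$ for all $e$. A mixture is $\eps$-regular if all its components are.
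\end{defn}

We treat two settings together. In the \emph{positive setting}, regularity also includes the condition $\det M_e>0$, and $m=\kappa+1$. In the \emph{unrestricted setting} it does not, and $m=2\kappa$. Constants may always depend on $\kappa$.

For sites $x,y\in[\kappa]^n$, let $A(x,y)$ be the proportion of leaves at which they agree. Let $p_{i,v}$ be the distribution of the state at leaf $v$ in component $i$. For independent sites from components $i$ and $j$, the expected value of $A$ is
$$
a_{ij}=\frac1n\sum_{v\in[n]}\langle p_{i,v},p_{j,v}\rangle .
$$

\begin{defn}
A mixture is \emph{$\eps$-separated} if $a_{ll}\ge a_{ij}+\eps$ for all $l$ and all $i\ne j$.
\end{defn}

The success probability of a method using a fixed number of sites is continuous in the parameters. Suppose it is at least $2/3$ for all $\eps$-regular, $\eps$-separated mixtures outside a set of measure zero. Then it is at least $2/3$ for \emph{every} $2\eps$-regular, $2\eps$-separated mixture. Thus restricting to generic parameters does not avoid the lower bound of Theorem \ref{thm:intro}.

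\subsection{Depth and quartets}

For an internal node $u$ and a neighbor $v$, let $\ell(u,v)$ be the leaf nearest to $u$ among those reached through $v$, with ties going to the smallest label. The \emph{depth} of $T$ is the maximum, over such pairs, of the number of edges between $u$ and $\ell(u,v)$. Caterpillars with $n\ge4$ have depth $2$, and all trees have depth at most $1+\log_2n$.

Let $uv$ be an internal edge, with $w_1,w_2$ the other neighbors of $u$ and $w_3,w_4$ those of $v$. Its \emph{short quartet} is
$$
\ell(u,w_1)\,\ell(u,w_2)\mid \ell(v,w_3)\,\ell(v,w_4).
$$
The following is due to Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{ESSW}.

\begin{lemma}\label{lem:short}
The only binary tree on $[n]$ displaying all short quartets of $T$ is $T$.
\end{lemma}

\begin{proof}
We prove this for any function $\ell$ such that $\ell(u,v)=v$ for a leaf $v$, and otherwise $\ell(u,v)=\ell(v,w)$ for some neighbor $w\ne u$ of $v$. The case $n=3$ is trivial. For $n\ge4$, let leaves $x,y$ be adjacent to $v$, let $u$ be the third neighbor of $v$, and say $\ell(u,v)=x$. Then $y$ occurs only in the quartet $xy|pq$ of the edge $uv$. By induction, a tree displaying the other quartets agrees with $T$ once $y$ is deleted. The quartet $xy|pq$ then forces $y$ to be attached to the pendant edge of $x$.
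\end{proof}

\subsection{Concentration}

We use this consequence of the bounded differences inequality \cite{McD}. Suppose $Y_1,\dots,Y_n\in[0,1]$ are functions of a family of independent variables, each $Y_v$ depends on at most $B$ of the variables, and each variable affects at most $B$ of the $Y_v$. Then the average $\bar Y$ satisfies
\begin{equation}\label{eq:conc}
\Pr\big(|\bar Y-\E\bar Y|\ge w\big)\le2\exp(-2w^2n/B^3).
\end{equation}
The case $B=1$ is Hoeffding's inequality.

\section{Moments and Invariants}\label{sec:moments}

Given a probability law on parameter points of $T$, its \emph{$d$th moment} is $\E\,\psi_T(s)^{\otimes d}$. This is the joint distribution of $d$ sites sharing one random parameter point, so it determines the lower moments by marginalization. In this section we show that $m$ is the first order at which moments must reveal a quartet.

\subsection{Invariants with a definite sign}

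For a word $(x_1,\dots,x_\kappa)$ on $[\kappa]$, let $\sgn(x_1,\dots,x_\kappa)$ be its sign if it is a permutation, and $0$ otherwise. For $x\in[\kappa]^m$ put
$$
\alpha(x)=\begin{cases}
\sgn(x_1,\dots,x_\kappa)&\text{(positive setting)},\\
\sgn(x_1,\dots,x_\kappa)\sgn(x_{\kappa+1},\dots,x_{2\kappa})&\text{(unrestricted setting)}.
\end{cases}
$$
Let $x^*$ be $x$ with positions $\kappa$ and $m$ exchanged, and put $\beta(x)=\alpha(x^*)$. A block of $m$ sites gives a word $X_i\in[\kappa]^m$ at each leaf $i$. For any four leaves, which we call $1,2,3,4$, define
$$
Z_{12|34}=\alpha(X_1)\alpha(X_2)\beta(X_3)\beta(X_4)+\beta(X_1)\beta(X_2)\alpha(X_3)\alpha(X_4).
$$
This statistic lies in $[-2,2]$ and depends only on the split $12|34$.

In the positive setting, differences of the expected values of these statistics are Markov invariants of degree $\kappa+1$, of the kind known as squangles \cite{SCJJ}. The sign pattern below has been used for quartet inference with four states \cite{HJS} and with two \cite{STHJ}. We need it for all $\kappa$, in both settings, and with an explicit gap.

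\begin{lemma}\label{lem:sign}
Let $m$ sites be drawn independently from $\psi_T(s)$, with $s$ $\eps$-regular. If $T$ displays $12|34$, then
$$
\E Z_{12|34}\ \ge\ \E Z_{13|24}=\E Z_{14|23}.
$$
If $12|34$ is a short quartet and $T$ has depth at most $h$, the difference is at least $\Delta=\eps^{2m+8(\kappa+1)h}$.
\end{lemma}

\begin{proof}
Let $u,v$ be the internal nodes of the induced quartet, with $u$ on the side of $1,2$. Let $\Gamma_1,\Gamma_2$ be the transition matrices from $u$ to $1,2$, and $\Gamma_3,\Gamma_4$ those from $v$ to $3,4$. Each is a product with one factor per edge. An edge traversed toward the root contributes $D^{-1}M_e^TD'$, where the diagonal matrices $D,D'$ hold the state distributions at its ends and so have diagonal entries in $[\eps,1]$. Thus each factor has determinant of the same sign as $\det M_e$, and of absolute value at least $\eps^{\kappa+1}$.

Pass the letters of a word of length $\kappa$ independently through a Markov matrix $\Gamma$. By the Leibniz formula, the expected sign of the output is $\det\Gamma$ times the sign of the input. So for words of length $m$, both $\alpha$ and $\beta$ are multiplied in expectation by $(\det\Gamma)^p$, where $p=1$ in the positive setting and $p=2$ otherwise. In either case $\Pi=\prod_{i=1}^4(\det\Gamma_i)^p$ is positive.

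Given the words $x,y$ at $u,v$, the four leaf words are independent. Hence
\begin{align*}
\E Z_{12|34}&=\Pi\;\E\big[\alpha(x)^2\beta(y)^2+\beta(x)^2\alpha(y)^2\big],\\
\E Z_{13|24}=\E Z_{14|23}&=\Pi\;\E\big[2\alpha(x)\beta(x)\alpha(y)\beta(y)\big].
\end{align*}
The difference is $\Pi\;\E\big[(\alpha(x)\beta(y)-\beta(x)\alpha(y))^2\big]\ge0$.

For a short quartet $\Pi\ge\eps^{8(\kappa+1)h}$. Also $u,v$ are adjacent, so each pair of words has probability at least $\eps^{2m}$. Choose $x$ with $\alpha(x)\ne0$ and $x_m=x_1$, and let $y=x^*$. Then $\beta(x)=0$ and $\beta(y)=\alpha(x)$, so the square equals $1$ for this pair.
\end{proof}

\subsection{Matching moments with positive determinants}

For the rest of this section we work with the four-leaf trees $12|34$ and $13|24$, rooted at the node adjacent to leaf $1$. Putting the identity on the internal edge of either gives the \emph{star model}, whose distributions are the mixtures of $\kappa$ product distributions. A law \emph{has a density} if it is absolutely continuous with respect to Lebesgue measure on its parameter space.

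The next lemma rests on the classical fact that a $\kappa$th secant variety has no equations of degree $\kappa$; see \cite{LM}.

\begin{lemma}\label{lem:tilt}
Fix laws $\nu_0$ on root distributions and $\nu$ on Markov matrices, both with densities. There is $\delta>0$ with the following property. Let $\nu_*$ be any law on Markov matrices within $\delta$ of the identity, entrywise. Let $\lambda,\lambda'$ be the product laws on $12|34$ and $13|24$ that use $\nu_0$ at the root, $\nu$ on pendant edges, and $\nu_*$ on the internal edge. Then there is a function $g$ with values in $[1/2,3/2]$ such that $g\lambda'$ is a probability law with the same $\kappa$th moment as $\lambda$.
\end{lemma}

\begin{proof}
Use the same root distribution and pendant matrices to produce random distributions $Q,Q',Q_0$ on the two trees and on the star. Let $\Phi,\Phi',\Phi_0$ be their $\kappa$th tensor powers, which differ from each other by $O(\delta)$ uniformly. Let $H$ be the space of symmetric tensors of this format with entries summing to $0$. View the covariances $\Sigma',\Sigma_0$ of $\Phi',\Phi_0$ as operators on $H$.

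We claim $\Sigma_0$ is invertible. Otherwise, the inner product of $\Phi_0$ with some nonzero element of $H$ is almost surely constant. Subtracting a multiple of the all-ones tensor gives a nonzero symmetric $\kappa$-linear form $F$ with $F(Q_0,\dots,Q_0)=0$ almost surely. Since the parameters have a density, this polynomial identity holds on the whole star model. By homogeneity it holds at $\sum_at_ax_a$ for all product distributions $x_1,\dots,x_\kappa$ and all $t_a\ge0$. The coefficient of $t_1\cdots t_\kappa$ gives $F(x_1,\dots,x_\kappa)=0$. Taking the $x_a$ to be point masses shows $F=0$, a contradiction.

For small $\delta$, then, $\Sigma'=\Sigma_0+O(\delta)$ has a uniformly bounded inverse. Put
$$
g=1+\big\langle(\Sigma')^{-1}(\E\Phi-\E\Phi'),\ \Phi'-\E\Phi'\big\rangle .
$$
Then $g=1+O(\delta)$, $\E g=1$, and $\E[g\Phi']=\E\Phi$.
\end{proof}

\subsection{Matching moments with unrestricted signs}

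The star model does have equations of degree $\kappa+1$. To go further we show that, below degree $2\kappa$, none of them has a useful sign.

\begin{lemma}\label{lem:degree}
Let $f$ be a homogeneous polynomial of degree $d<2\kappa$. If $f$ vanishes on the star model and is nonnegative on the general Markov model for $12|34$, then it vanishes on the latter model too.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_\kappa$ and $z_1,\dots,z_\kappa$ range over rank one matrices with positive entries, indexed by the states at leaves $1,2$ and at leaves $3,4$ respectively. For $t_{ab}\ge0$, the tensor $\sum t_{ab}\,y_a\otimes z_b$ is a nonnegative multiple of a distribution in the model, and a dense set of distributions arises this way. Let $F$ be the symmetric $d$-linear form of $f$. Then
\begin{equation}\label{eq:expand}
0\le f\Big(\sum_{a,b}t_{ab}\,y_a\otimes z_b\Big)=\sum_E\frac{d!}{\prod E_{ab}!}\,F_E(y,z)\,t^E .
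\end{equation}
Here $E$ runs over nonnegative integer $\kappa\times\kappa$ matrices with sum $d$, and $F_E$ is $F$ evaluated on the list containing $y_a\otimes z_b$ exactly $E_{ab}$ times. Call $E$ \emph{live} if $F_E$ is not identically zero. Suppose a live $E$ exists, and let $q$ be the least size of the support of one. Since $f$ vanishes on nonnegative combinations of $\kappa$ positive rank one tensors, $q>\kappa$.

First, some live matrix has a support $S$ of size $q$ that meets every row. Indeed, suppose a live $E$ with support of size $q$ has an empty row $a$. Some row $c$ has two nonzero entries. Move one of them to row $a$, within its column. The new coefficient specializes to $F_E$ at $y_a=y_c$, so the new matrix is live. It has one more nonempty row, and we may repeat.

Now let $E$ be lexicographically largest among live matrices supported in $S$. By minimality its support is all of $S$. In \eqref{eq:expand}, set $t_{ab}=0$ outside $S$, and let the other $t_{ab}$ tend to infinity at rates making $t^E$ dominate all other live monomials. This shows $F_E(y,z)\ge0$ for all positive arguments.

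Since $d<2\kappa$, some row $a$ of $E$ has sum exactly $1$, say $E_{ab}=1$. We use the following observation. A linear functional that is nonnegative on positive rank one tensors has nonnegative coefficients, so it is zero if it vanishes at one positive tensor.

If $S$ has another cell $(c,b)$ in column $b$, regard $F_E$ as a linear functional of $y_a$, with all other arguments fixed. At $y_a=y_c$ it equals a coefficient whose support has size $q-1$, and so vanishes. If $S$ has no other cell in column $b$, regard $F_E$ as a linear functional of $y_a\otimes z_b$, with coefficients involving neither $y_a$ nor $z_b$. For the same reason, it vanishes at $y_c\otimes z_{b'}$ for any other cell $(c,b')\in S$. In both cases $F_E$ is identically zero, a contradiction.
\end{proof}

The passage from this lemma to matching moments uses convex duality, as in \v{S}tefankovi\v{c} and Vigoda's treatment of linear tests \cite{SV}.

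\begin{prop}\label{prop:match}
In either setting there are $\eps_1>0$ and laws $\mu,\mu'$, on the $\eps_1$-regular parameter points of $12|34$ and $13|24$ respectively, with the same $(m-1)$th moment.
\end{prop}

\begin{proof}
In the positive setting, apply Lemma \ref{lem:tilt} with $\nu_0,\nu,\nu_*$ supported on compact sets where all entries and determinants are positive.

In the unrestricted setting let $d=2\kappa-1$. Let $\mathcal K_0\subseteq\mathcal K$ be the convex hulls of the tensors $Q^{\otimes d}$, for $Q$ in the star model and in the model for $12|34$. Choose $z$ in the relative interior of $\mathcal K_0$. An affine function that is nonnegative on $\mathcal K$ and zero at $z$ vanishes on $\mathcal K_0$. As the entries of $Q$ sum to $1$, its value at $Q^{\otimes d}$ is a homogeneous polynomial of degree $d$ in $Q$. By Lemma \ref{lem:degree} it vanishes on $\mathcal K$. Hence $z$ is in the relative interior of $\mathcal K$.

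Convex combinations of tensors $Q^{\otimes d}$ from parameters with positive entries and nonzero determinants form a dense convex subset of $\mathcal K$. Such a subset contains the relative interior. So $z$ is the $d$th moment of a finitely supported law $\mu$ on these parameters. By symmetry the same $z$ is the moment of such a law $\mu'$ on $13|24$.
\end{proof}

\section{Sequence Lengths for Mixtures with Separated Components}\label{sec:main}

We begin with three lemmas. The first two are used for the upper bound, and the third for the lower bound.

\begin{lemma}\label{lem:agree}
For $\eps,w>0$ there is $c_1>0$ such that independent sites $X,X'$ from components $i,j$ of an $\eps$-regular mixture, where possibly $i=j$, satisfy
$$
\Pr\big(|A(X,X')-a_{ij}|\ge w\big)\le4e^{-c_1n}.
$$
\end{lemma}

\begin{proof}
Generate a site by composing independent random maps $\varphi_e:[\kappa]\to[\kappa]$ with $\Pr(\varphi_e(a)=b)=M_e(a,b)$. Since all entries of $M_e$ are at least $\eps$, we may arrange that $\varphi_e$ is constant with probability at least $\eps$. Treat the root state as a constant map on an extra edge above the root.

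Choose $L$ with $2(1-\eps)^L\le w/2$. Call a leaf \emph{settled} if, for each of the two sites, one of the last $L$ maps on the path to that leaf is constant. Let $Y_v^-$ indicate that $v$ is settled and the sites agree at $v$. Let $Y_v^+$ indicate that $v$ is unsettled or the sites agree at $v$. Then $\bar Y^-\le A(X,X')\le\bar Y^+$ and $\E\bar Y^+-\E\bar Y^-\le w/2$. Each $Y_v^\pm$ depends on at most $2L$ maps, and each map affects these indicators for at most $2^L$ leaves. Apply \eqref{eq:conc} to both averages, with deviation $w/2$.
\end{proof}

\begin{lemma}\label{lem:birthday}
There is a constant $C_m$ with the following property. Let $N\ge1$, and draw $k\ge C_m(N+N^{1/m}r^{1-1/m})$ independent labels from any distribution on $[r]$. If label $i$ occurs $k_i$ times, then $\sum_i\lfloor k_i/m\rfloor\ge N$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Define $x>0$ by $x^m=100\,e\,m!\,N(2r)^{m-1}$. We show that $k\ge20m(N+x)$ suffices. If $x\ge r$, this follows from $\sum_i\lfloor k_i/m\rfloor\ge k/m-r$.

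If $x<r$, subdivide the labels into at most $2r$ sublabels, each of probability at most $1/r$. Draw a Poisson number of them, with mean $x$. The counts are independent Poisson variables with means $x_j\le1$, and count $j$ is at least $m$ with probability at least $x_j^m/(e\,m!)$. By convexity $\sum_jx_j^m\ge x^m/(2r)^{m-1}$. So the number of counts reaching $m$ is a sum of independent indicators with mean at least $100N$. By Chebyshev's inequality it is less than $N$ with probability at most $0.02$. By Markov's inequality the number of draws exceeds $k$ with probability at most $0.05$.
\end{proof}

We next build mixtures on large trees from the quartets of Proposition \ref{prop:match}. Let $T_0$ be a caterpillar with internal nodes $u_1,\dots,u_{n-2}$ in order, rooted at $u_1$, and let $1\le G\le(n-2)/4$. For $1\le j\le G$, the $j$th \emph{window} consists of the edge $u_{4j-2}u_{4j-1}$ and its four adjacent edges. It is a quartet tree $12|34$ rooted at $u_{4j-2}$, in which $1$ is $u_{4j-3}$, $4$ is $u_{4j}$, and $2,3$ are leaves of $T_0$. Let $T_j$ be the caterpillar obtained by exchanging these two leaves, so that its $j$th window is $13|24$.

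Let $U$ be the $\kappa\times\kappa$ matrix with all entries $1/\kappa$, and $\mathbf 1$ the column of ones. Fix a unit row vector $\xi$ with sum $0$, and let $\sigma=1/(4\kappa)$. For $t\in[-1,1]$ put
$$
K_t=\tfrac12(I+U)+\sigma t\,\mathbf 1\xi .
$$
This is a Markov matrix with entries at least $\sigma$ and determinant $2^{1-\kappa}$. We may assume $\eps_1\le\min(\sigma,2^{1-\kappa})$.

On any $T_j$, $0\le j\le G$, give each window $\eps_1$-regular quartet parameters. Outside the windows, give each internal edge the matrix $K_0$, and the pendant edge of leaf $v$ a matrix $K_{t_v}$. We call $t=(t_v)\in[-1,1]^{n-2G}$ the \emph{tag}. Weight an assignment of states to all nodes by the product of the corresponding entries of all these matrices and of the root distributions of the windows. Summing over internal states gives a positive tensor $\Psi$ on leaf states. Write $|\Psi|$ for the sum of its entries.

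Summing first over the two inner nodes of each window shows that $\Psi$ is multilinear in the quartet distributions $Q_1,\dots,Q_G$ of the windows. The coefficients are nonnegative, and depend on the tag but not on $j$. Also $|\Psi|$ does not depend on the tag, because the $K_t$ are row-stochastic.

\begin{lemma}\label{lem:windows}
There is $\eps_2>0$, depending only on $\kappa$ and $\eps_1$, such that $\Psi/|\Psi|=\psi_{T_j}(s)$ for an $\eps_2$-regular $s$. The expected agreement between independent sites from two such distributions, with tags $t,t'$, is
\begin{equation}\label{eq:tags}
\frac1\kappa+\frac{\sigma^2}{n}\langle t,t'\rangle+O(G/n),
\end{equation}
uniformly in the window parameters.
\end{lemma}

\begin{proof}
Direct all edges away from $u_1$, transposing the matrix of any window edge that pointed the other way. Each edge $vw$ now carries a matrix $W_{vw}$ with entries in $[\eps_1,1]$, whose determinant is unchanged. Let $\phi_v$ be the root distribution of a window if $v$ is its root, and $\mathbf 1$ otherwise. Define recursively
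$$
H_v(a)=\phi_v(a)\prod_{w\text{ child of }v}(W_{vw}H_w)(a).
$$
At most three factors are nonconstant, and each varies with $a$ by a ratio of at most $1/\eps_1$. The normalized weights are those of the Markov process with root distribution proportional to $H_{u_1}$ and matrices
$$
M_{vw}(a,b)=\frac{W_{vw}(a,b)H_w(b)}{(W_{vw}H_w)(a)}.
$$
Scaling $H_w$ to have maximum $1$, we see that $M_{vw}=DW_{vw}D'$ with $D,D'$ diagonal, and with diagonal entries at least $1/\kappa$ and $\eps_1^3$ respectively. So signs of determinants are preserved, and $\eps_2=\eps_1(\eps_1^3/\kappa)^\kappa$ works.

Beyond $u_{4G}$ we have $H_v=\mathbf 1$, so the matrices there are unchanged. Each step by $K_0$ halves the distance to the uniform distribution $p_0$. Hence a leaf $v$ attached to $u_i$, $i>4G$, has state distribution $p_0+\sigma t_v\xi+O(2^{4G-i})$. There are $O(G)$ other leaves, and \eqref{eq:tags} follows.
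\end{proof}

We now prove the two bounds.

\begin{thm}\label{thm:upper}
In either setting, for each $0<\eps<1$ there are $c,C>0$ such that the following holds for large $n$, $r\le e^{cn}$, and $h\ge2$. Some method using at most $C^h\Lambda$ sites recovers the tree, with probability at least $2/3$, from every $\eps$-regular, $\eps$-separated mixture with at most $r$ components on a tree of depth at most $h$.
\end{thm}

\begin{proof}
We may assume $h\le1+\log_2n$. With $\Delta$ as in Lemma \ref{lem:sign}, put
$$
w=\eps/5,\qquad N=\big\lceil128\,\Delta^{-2}\log(30n^4/\eps)\big\rceil .
$$
Let $k$ be the least integer allowed by Lemma \ref{lem:birthday}. Then $k\le C^h\Lambda$ for a suitable $C$.

The method is as follows. For each threshold $\theta\in w\zz\cap[-1,1]$, join two sites if their agreement exceeds $\theta$. Cut each connected set of this graph, in order of site index, into blocks of $m$ sites, and discard the remainders. Call $\theta$ \emph{admissible} if there are at least $N$ blocks and no two sites have agreement in $[\theta-w,\theta+w]$. For the largest admissible $\theta$, keep the $N$ blocks with the earliest first sites, and average each statistic $Z$ over them. Accept a quartet split if its average exceeds those of both competing splits by more than $\Delta/2$. Output a binary tree displaying all accepted splits.

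For the analysis, define the \emph{ideal blocks} at $\theta$ by the same cutting and selection rule, but applied to the sets of sites with label $i$, for those $i$ with $a_{ii}>\theta$. These blocks depend only on the labels. Consider three events.
\begin{enumerate}
\item Any two sites, with labels $i,j$, have $|A-a_{ij}|<w$.
\item The label counts satisfy $\sum_i\lfloor k_i/m\rfloor\ge N$.
\item For every $\theta$ with $N$ ideal blocks, the average of each $Z$ over them differs by less than $\Delta/4$ from its expectation given the labels.
\end{enumerate}
By Lemma \ref{lem:agree}, event (1) fails with probability at most $4k^2e^{-c_1n}$. Since $k\le n^{O(1)}r$, this is below $0.1$ for small $c$ and large $n$. Event (2) fails with probability at most $0.1$. Given the labels, the ideal blocks at a fixed $\theta$ are independent. There are at most $11/\eps$ thresholds and $n^4/8$ splits, so by Hoeffding's inequality event (3) fails with probability at most
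$$
\frac{11}{\eps}\cdot\frac{n^4}{8}\cdot2e^{-N\Delta^2/128}<0.1 .
$$
It remains to show that the method succeeds when all three events hold.

Put $\tau=\min_ia_{ii}-\eps$, and choose a threshold $\theta_0\in[\tau+2w,\tau+3w]$. By separation and (1), sites with different labels have agreement less than $\tau+w$, and sites with equal labels have agreement greater than $\tau+4w$. So $\theta_0$ is admissible, by (2). The chosen $\theta$ is at least $\theta_0$, and thus joins only sites with equal labels. By admissibility and (1), two sites with label $i$ are joined exactly when $a_{ii}>\theta$. The method therefore uses the ideal blocks at $\theta$.

Each of these blocks comes from a single component, so Lemma \ref{lem:sign} applies to it. By (3), no false split is accepted and every short quartet is accepted. By Lemma \ref{lem:short}, the output is $T$.
\end{proof}

\begin{thm}\label{thm:lower}
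In either setting there are $\eps_0,c>0$ such that the following holds for large $n$ and $r\le e^{n/20}$. A method that recovers the tree, with probability at least $2/3$, from every $\eps_0$-regular, $\eps_0$-separated mixture of $r$ equally weighted components on a caterpillar must use at least $c\Lambda$ sites.
\end{thm}

\begin{proof}
Let $G=\lfloor\sqrt n\rfloor$ and $d=m-1$. On $T_j$, draw the parameters of the windows independently, using $\mu'$ from Proposition \ref{prop:match} for window $j$ and $\mu$ for the others. On $T_0$, use $\mu$ throughout. Independently draw the tag uniformly from $\{\pm1\}^{n-2G}$. Write $\E_j$ for expectation under this law. By multilinearity and independence, $\E_j\Psi^{\otimes d}$ does not depend on $j$. Neither does the sum of its entries, $\zeta=\E_j|\Psi|^d$.

Let $\lambda_j$ be this law reweighted by $|\Psi|^d/\zeta$. Under $\lambda_j$, the $q$th moment of the distribution $\Psi/|\Psi|$ is
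$$
\mathcal M_j^{(q)}=\zeta^{-1}\,\E_j\big[\,|\Psi|^{d-q}\,\Psi^{\otimes q}\big].
$$
Thus $\mathcal M_j^{(q)}=\mathcal M_0^{(q)}$ for $q=d$, and by marginalization for all $q\le d$. For $q>d$, couple the unweighted laws for $j$ and $0$ so that they agree outside window $j$. The entries of $Q_j$ lie in $[\eps_1^6,1]$, so replacing it changes $|\Psi|$ and each entry of $\Psi$ by a factor between $\eps_1^6$ and $\eps_1^{-6}$. With $B=\eps_1^{-12}$, we obtain the entrywise bound $\mathcal M_j^{(q)}\le B^q\mathcal M_0^{(q)}$.

Draw $r$ components independently from $\lambda_j$, with equal weights. By Lemma \ref{lem:windows} the mixture is $\eps_2$-regular. Reweighting leaves the tags uniform, so by Hoeffding's inequality all pairs of components have $\langle t,t'\rangle<n/2$, except with probability at most $r^2e^{-n/8}=o(1)$. When this holds, \eqref{eq:tags} shows that the mixture is $(\sigma^2/4)$-separated for large $n$. Take $\eps_0=\min(\eps_2,\sigma^2/4)$. Given $k$ sites from this random mixture, the method must then return $T_j$ with probability at least $2/3-o(1)$.

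Given the labels, with counts $k_i$, the alignment has distribution $\bigotimes_i\mathcal M_j^{(k_i)}$. Let $R$ be the number of sites whose label occurs at least $m$ times. This conditional distribution is entrywise at most $B^R$ times the one for $j=0$. Put $R_0=\log n/(4\log B)$. The events that the output is $T_j$ are disjoint, so the success probability averaged over $1\le j\le G$ is at most
$$
\Pr(R>R_0)+B^{R_0}/G=\Pr(R>R_0)+o(1).
$$
Hence $\Pr(R>R_0)\ge1/2$ for large $n$. But $R\le k$, and
$$
\E R\le k\binom{k-1}{m-1}r^{1-m}\le k^mr^{1-m}.
$$
Therefore $k\ge R_0$ and $k\ge(R_0/2)^{1/m}r^{1-1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Take $\eps\le\eps_0$. Since caterpillars have depth $2$, the lower bound follows from Theorem \ref{thm:lower}. The upper bound is Theorem \ref{thm:upper}.
\end{proof}

\section{Random Components and Exponentially Many Components}\label{sec:hyp}

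We first show that separation is typical when components vary independently along the tree.

\begin{prop}\label{prop:random}
For $\eps,\gamma>0$ and $D\ge1$ there is $c>0$ with the following property. Take a law on the $\eps$-regular parameter points of $T$ under which the root distribution and edge matrices fall into independent groups of size at most $D$. Suppose the leaf distributions satisfy
$$
\frac1n\sum_v\E\|p_v-\E p_v\|_2^2\ge2\gamma .
$$
Then $r$ independent draws form a $\gamma$-separated mixture with probability at least $1-2r^2e^{-cn}$.
\end{prop}

\begin{proof}
The hypothesis says that $\E a_{ii}-\E a_{ij}\ge2\gamma$ for $i\ne j$. It suffices to show that each $a_{ij}$, including those with $i=j$, is within $\gamma/2$ of its mean except with probability $2e^{-cn}$.

Choose $L$ with $4(1-\eps)^L\le\gamma/8$. For a leaf at least $L$ edges from the root, replace $p_{i,v}$ by the uniform distribution multiplied by the last $L$ matrices on its path. Each matrix contracts $\ell_1$ distances between distributions by a factor of at most $1-\eps$. So this changes $a_{ij}$, and its mean, by at most $\gamma/8$. Apply \eqref{eq:conc} to the modified average, with $B=D2^L$ and $w=\gamma/4$.
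\end{proof}

The mixtures in Theorem \ref{thm:lower} were built for the purpose. The exponent $\kappa/(\kappa+1)$ also appears for ordinary random mixtures, on any tree with one short internal edge.

\begin{thm}\label{thm:typical}
Let $\nu_0,\nu,\delta,\nu_*$ be as in Lemma \ref{lem:tilt}, and suppose $\nu_*$ has a density. Let $T$ be any binary tree, rooted at an end of an internal edge $e$. Let $\lambda$ be the product law using $\nu_0$ at the root, $\nu_*$ on $e$, and $\nu$ on all other edges. Let $T'$ be obtained by a nearest neighbor interchange at $e$.

There is a law $\lambda'$ with a density on the parameter points of $T'$ such that the following holds for all $r$ and $k$. Draw the weights uniformly from the simplex, draw $r$ components independently from $\lambda$ or from $\lambda'$, and then draw $k$ sites. The two resulting distributions of the alignment are within $k^{\kappa+1}/r^\kappa$ in total variation.
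\end{thm}

\begin{proof}
The edge $e$ and its four adjacent edges form a quartet in each tree. Obtain $\lambda'$ from the corresponding product law on $T'$ by reweighting with the function $g$ of Lemma \ref{lem:tilt}. On both trees, the leaf distribution is the image of the quartet distribution under the same random linear map, which is independent of the quartet parameters. So $\lambda$ and $\lambda'$ have the same moments up to order $\kappa$.

Use the same weights and labels in both experiments. Given labels in which no component occurs more than $\kappa$ times, the two alignments have the same distribution. The remaining labelings have probability at most
$$
\binom{k}{\kappa+1}\E\sum_i\pi_i^{\kappa+1}=\binom{k}{\kappa+1}\frac{(\kappa+1)!}{(r+1)\cdots(r+\kappa)}\le\frac{k^{\kappa+1}}{r^\kappa},
$$
which proves the bound.
\end{proof}

Here $\delta$ does not depend on $n$ or $r$. If $r<\kappa^{\lceil n/4\rceil-1}$, both random mixtures are almost surely identifiable by \cite{RS}. Yet a test must distinguish them to be reliable at both, and so needs a number of sites of order at least $r^{\kappa/(\kappa+1)}$.

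If the supports of $\nu_0,\nu,\nu_*$ are regular, Proposition \ref{prop:random} applies to both laws with $D=6$ and $n\ge8$. Indeed, at least $n-4$ leaves have an independent pendant matrix $M$ drawn from $\nu$, and by compactness the variance of $pM$ is bounded below over all distributions $p$. So both mixtures lie in the class covered by Theorem \ref{thm:upper} with high probability, when $n$ is large and $r\le e^{cn}$.

Finally, we show that the range $r\le e^{cn}$ cannot be made independent of $\eps$. In particular, Theorem \ref{thm:upper} does not extend to the full range of \cite{RS}. We use Tverberg's theorem \cite{Tverberg}: any family of at least $(J-1)(N+1)+1$ points in $\rr^N$ can be partitioned into $J$ parts whose convex hulls have a common point.

\begin{thm}\label{thm:exact}
For every $\rho>0$ there is $\eps>0$ such that, for all large $n$, two different $n$-leaf caterpillars carry $\eps$-regular, $\eps$-separated mixtures with positive determinants, at most $e^{\rho n}$ components, and the same distribution.
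\end{thm}

\begin{proof}
Use the trees $T_0,T_1$ with $G=1$, in the positive setting. All other edges then lead away from the single window, so $|\Psi|=1$, and $\Psi$ is a linear function of the window's distribution $Q$. Put $J=\kappa^4$. By Proposition \ref{prop:match} and Carath\'eodory's theorem there are equal convex combinations
$$
\sum_{i=1}^Jb_iQ^{(i)}=\sum_{i=1}^Jb_i'Q'^{(i)}
$$
of distributions with $\eps_1$-regular parameters on $12|34$ and on $13|24$.

Choose an integer $L$ with $\log(8L+2)\le2L\rho$. Put $q=(16L+4)^2$ and $D=\lfloor(n-2)/(2L)\rfloor$, and choose $D$ disjoint sets of $2L$ leaves outside the window. For $\omega\in[q]^D$, define a tag as follows. In set $j$, half the leaves get $\cos(2\pi\omega_j/q)$ and half get $\sin(2\pi\omega_j/q)$. Leftover leaves get $0$. Let $\mathcal L_\omega$ be the linear map $Q\mapsto\Psi$ for this tag. Its entries are trigonometric polynomials of degree at most $2L$ in each of the $D$ angles. So the maps $\mathcal L_\omega$ span a space of dimension at most $N=(4L+1)^D$.

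A Hamming ball of radius $D/2$ in $[q]^D$ has at most $2^Dq^{D/2}$ points. Greedy selection therefore gives a set $\Omega$ of $(\sqrt q/2)^D=2^DN$ words, any two of which differ in more than $D/2$ places. For large $n$, Tverberg's theorem partitions $\Omega$ into $\Omega_1,\dots,\Omega_J$, with convex weights $c_\omega$ on each part, so that $\sum_{\omega\in\Omega_i}c_\omega\mathcal L_\omega$ is the same map $\mathcal L$ for every $i$.

For each $i$ and $\omega\in\Omega_i$, put the component $\mathcal L_\omega Q^{(i)}$ on $T_0$ with weight $b_ic_\omega$, and the component $\mathcal L_\omega Q'^{(i)}$ on $T_1$ with weight $b_i'c_\omega$. Both mixtures have distribution $\mathcal L(\sum_ib_iQ^{(i)})$. Each has at most $(8L+2)^D\le e^{\rho n}$ components, and is $\eps_2$-regular by Lemma \ref{lem:windows}.

Every tag has $\langle t,t\rangle=LD$, while tags of different components have
$$
\langle t,t'\rangle\le LD-\tfrac12LD\big(1-\cos(2\pi/q)\big).
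$$
Since $LD/n\to1/2$, formula \eqref{eq:tags} shows that for large $n$ both mixtures are separated by the margin $\sigma^2(1-\cos(2\pi/q))/5$.
\end{proof}

\section{Further Directions}

Our bounds do not determine the dependence on depth. For a fixed $\eps$, they also do not locate the number of components at which a finite sequence length ceases to suffice.

It would be useful to weaken separation to the requirement that components have different leaf distributions at a fixed proportion of the taxa. The lower bound then still holds, but our method no longer recognizes sites from a common component, and the true exponent may be larger.

Finally, the exponent is governed by the least degree of a polynomial whose sign distinguishes two quartet trees. That degree depends on the substitution model. Finding it for submodels such as the general time-reversible model would be the first step toward the corresponding sequence length bounds.

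\end{document}
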